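# A Short Proof of the ELBO Hierarchy for Importance Smoothing via Equal Expected Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state space models are often trained by maximising a Monte Carlo lower bound on the log-likelihood. Brady, Nüsken and Li (2026) build such a bound from all trajectories through an array of particles. They prove that it improves on the importance-weighted bound and increases with the number of particles. Their proof combines a partition of the trajectories, an average over random relabellings, a counting lemma and an earlier monotonicity theorem. We replace all four by one observation: every trajectory has the same expected normalised weight. The full hierarchy of bounds then follows from $\log u\le u-1$, with no additional assumptions. For completeness, we also give brief proofs of their scan formula for the smoothing weights and of their convergence rates.

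## 1. Introduction

A state-space model (SSM) explains a time series through a hidden Markov process that is observed with noise. Its likelihood is rarely available in closed form, so training commonly relies on an evidence lower bound (ELBO), the expected logarithm of an unbiased likelihood estimator.

Given $N$ independent particles at each of $T+1$ time-steps, there are two natural estimators. The importance-weighted auto-encoder (IWAE) of Burda et al. (2016) joins particles that carry the same label and averages over the resulting $N$ trajectories. Parallel variational Monte Carlo (PVMC), due to Brady et al. (2026), averages over all $N^{T+1}$ trajectories.

The main guarantee for PVMC is a hierarchy of ELBOs, Theorem 3.2 of Brady et al. The obstacle to proving it is that trajectories share particles, so their weights are in general neither independent nor exchangeable. The existing proof writes the larger estimator as an average of copies of the smaller one and applies Jensen's inequality. Each comparison needs its own construction.

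We instead *divide the smaller estimator by the larger*. By symmetry the ratio has mean one, so its expected logarithm is at most zero. This settles all the comparisons at once.

This paper provides the following:

- Our main contribution is a self-contained proof of the full hierarchy, including IWAE monotonicity, from a swap of particle labels and the inequality $\log u\le u-1$.
- We use the same swap to recover the $N^{-1/2}$ convergence rates, so these do not need the partition of trajectories either.
- We condense the proof of the other theorem of Brady et al., the scan formula, to one matrix identity. This part is classical in substance.

Section 2 fixes notation and Section 3 states the results, with the theorems numbered as in Brady et al. Section 4 compares our argument with earlier ones, and Section 5 concludes. The proofs are in the appendices. The main one, Appendix B, is independent of the other two.

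## 2. Background

**State-space models:** Fix observations $y_{0:T}$. Let $P$, $M_t$ and $H_t$ be the initial, transition and observation densities. The likelihood is

$$
L=p(y_{0:T})=\int P(x_0)\prod_{t=1}^T M_t(x_t\mid x_{t-1})\prod_{t=0}^T H_t(y_t\mid x_t)\,dx_{0:T}.
$$

We take $0<L<\infty$, as is required for the smoothing distribution to exist.

**Particles and weights:** The particles $X_t^i\sim V_t(\cdot\mid y_{0:T})$, for $0\le t\le T$ and $i\ge1$, are mutually independent. Define

$$
K_0(x_0)=\frac{P(x_0)H_0(y_0\mid x_0)}{V_0(x_0\mid y_{0:T})},\qquad
K_t(x_t,x_{t-1})=\frac{M_t(x_t\mid x_{t-1})H_t(y_t\mid x_t)}{V_t(x_t\mid y_{0:T})}.
$$

As in Brady et al., each denominator is assumed positive wherever its numerator is. A *trajectory* is a sequence of labels $n=(n_0,\dots,n_T)$, and its weight is

$$
W_n=K_0(X_0^{n_0})\prod_{t=1}^T K_t(X_t^{n_t},X_{t-1}^{n_{t-1}})\ \ge 0 .
$$

The particles along any trajectory have joint density $\prod_t V_t$, which cancels the denominators on integration. Hence all the $W_n$ have the same law, and $\mathbb E[W_n]=L$.

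**Averages over trajectories:** For a finite non-empty set $A$ of trajectories, put

$$
Z_A=\frac1{|A|}\sum_{n\in A}W_n,\qquad \mathcal L(A)=\mathbb E[\log Z_A].
$$

Since $\mathbb E[Z_A]=L$, the positive part of $\log Z_A$ is integrable. Thus $\mathcal L(A)$ is well defined in $[-\infty,\infty)$, with $\log0=-\infty$. We use two families of sets, the *grid* and its *diagonal*:

$$
G_N=\{1,\dots,N\}^{T+1},\qquad D_N=\{(i,\dots,i):1\le i\le N\}.
$$

**Associative prefix sums:** For an associative operation $\oplus$, the prefix and suffix sums of $a_0,\dots,a_S$ are $b_s=a_0\oplus\dots\oplus a_s$ and $\hat b_s=a_s\oplus\dots\oplus a_S$.

## 3. Parallel variational Monte Carlo

The PVMC likelihood estimator and marginal smoothing weights are

$$
\hat L^N=Z_{G_N},\qquad w_t^i=\sum_{n\in G_N:\ n_t=i}W_n .
$$

### 3.1 The smoothing marginals

Define $N\times N$ matrices by $\mathbf K_0^{ij}=K_0(X_0^j)$ and $\mathbf K_t^{ij}=K_t(X_t^j,X_{t-1}^i)$ for $t\ge1$.

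**Theorem 3.1** (Brady et al., 2026). *The operation $(C_1,C_2)\oplus(C_1',C_2')=(C_1,C_2C_1'C_2')$ on pairs of $N\times N$ matrices is associative. Let $T\ge3$ be odd, and let $b_s,\hat b_s$ be the prefix and suffix sums of $a_s=(\mathbf K_{2s},\mathbf K_{2s+1})$, $0\le s\le (T-1)/2$. Put*

$$
\omega_s^{i,j,k,l,m}=((b_s)_1)^{ij}\,((b_s)_2)^{jk}\,((\hat b_{s+1})_1)^{kl}\,((\hat b_{s+1})_2)^{lm}.
$$

*Then*

$$
w_t^i=\sum_{k,l,m=1}^N
\begin{cases}
\omega_0^{1,i,k,l,m} & t=0,\\
\omega_{(t-1)/2}^{1,k,i,l,m} & t<T\text{ odd},\\
\omega_{t/2-1}^{1,k,l,i,m} & t>0\text{ even},\\
\omega_{(T-3)/2}^{1,k,l,m,i} & t=T.
\end{cases}
\tag{1}
$$

*Proof.* See Appendix A, which also treats all other horizons. ∎

**Consistency:** Section 2 shows that $\hat L^N$ is unbiased. The next statement contains the rates in Propositions 3.2 and 3.3 of Brady et al.

**Proposition 3.1.** *Suppose $\sigma^2=\operatorname{Var}[W_n]<\infty$. Then $\operatorname{Var}[\hat L^N]\le\sigma^2/N$, so $\hat L^N-L=\mathcal O_P(N^{-1/2})$. For every bounded measurable $f$,*

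$$
\frac{\sum_{i=1}^N w_t^i f(X_t^i)}{\sum_{i=1}^N w_t^i}-\mathbb E[f(x_t)\mid y_{0:T}]=\mathcal O_P(N^{-1/2}).
\tag{2}
$$

*Proof.* See Appendix C. ∎

### 3.2 The evidence lower bounds

In our notation, the four objectives are

$$
\mathcal L^N_{\text{PVMC}}=\mathcal L(G_N),\qquad
\mathcal L^N_{\text{IWAE}}=\mathcal L(D_N),
$$

$$
\mathcal L^N_{\text{P-VAE}}=\mathbb E\Big[\frac1{N^{T+1}}\sum_{n\in G_N}\log W_n\Big],\qquad
\mathcal L^N_{\text{VAE}}=\mathbb E\Big[\frac1N\sum_{n\in D_N}\log W_n\Big].
$$

**Theorem 3.2** (Brady et al., 2026). *For all $T\ge0$ and $N\ge\widetilde N\ge1$,*

$$
\log p(y_{0:T})\ge\mathcal L^N_{\text{PVMC}}\ge\mathcal L^N_{\text{IWAE}}\ge\mathcal L^{\widetilde N}_{\text{IWAE}}\ge\mathcal L^N_{\text{P-VAE}}=\mathcal L^N_{\text{VAE}}
\tag{3}
$$

*and*

$$
\mathcal L^N_{\text{PVMC}}\ge\mathcal L^{\widetilde N}_{\text{PVMC}}\ge\mathcal L^N_{\text{P-VAE}}=\mathcal L^N_{\text{VAE}}.
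\tag{4}
$$

*Proof.* See Appendix B. ∎

**Remark 3.1.** In Theorem 3.2 the weights may vanish or have infinite variance, and the ELBOs may equal $-\infty$.

## 4. Related work

Earlier work bears on the estimator, on the ordering of the bounds, and on the inequality that we use. We take these in order.

Averaging over all combinations of particles goes back, in variational inference, to tensor Monte Carlo (Aitchison, 2019). Such averages are multi-sample U-statistics, studied as product-form estimators by Kuntz et al. (2022). The variance bound in Proposition 3.1 is classical in that setting. Theorem 3.1 is a form of the forward–backward identity (Rabiner, 1989), which Hassan et al. (2021) evaluate by parallel scans.

Burda et al. (2016) prove IWAE monotonicity by averaging over random subsets of the samples. Mattei and Frellsen (2022) note that this works for exchangeable weights and trace it to Marshall and Proschan (1965). They also show that identical marginal laws are not enough. These monotonicity statements do not directly cover the grid, whose weights are not exchangeable in general.

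The closest work, and the only proof of the complete hierarchy that we know, is Appendix B of Brady et al. (2026). The table shows what replaces each of its arguments.

| Comparison | Brady et al. | Here: inequality (7) applied to |
|---|---|---|
| PVMC against IWAE | Partition into $N^T$ blocks of independent trajectories (Lemma B.1), a random block, Jensen | $D_N\subseteq G_N$ |
| IWAE, $N$ against $\widetilde N$ | Theorem of Burda et al., cited | $D_{\widetilde N}\subseteq D_N$ |
| PVMC, $N$ against $\widetilde N$ | Double counting (Lemma B.2), a random relabelling (with Lemma B.3), Jensen | $G_{\widetilde N}\subseteq G_N$ |

We retain one elementary fact from that proof: relabelling i.i.d. particles preserves their law.

A shorter proof than theirs can also be assembled from the reverse-martingale theory of U-statistics (see Sen, 1977). One introduces the $\sigma$-field $\mathcal F$ of events invariant under the relabellings that preserve $A$. One then proves $\mathbb E[Z_B\mid\mathcal F]=Z_A$ for $B\subseteq A$ and applies conditional Jensen. Like the arguments above, this represents the *random variable* $Z_A$ as an average of copies of $Z_B$, and so compares all concave functions of the two. The theorem concerns only the logarithm, for which the single *number* $\mathbb E[Z_B/Z_A]$ suffices. Our proof therefore needs no such representation, no conditioning and no auxiliary randomness.

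Neither of our two ingredients is new on its own. That normalised i.i.d. weights have equal means is a textbook exercise. The step from $\mathbb E[Z_B/Z_A]\le1$ to $\mathbb E[\log Z_B]\le\mathbb E[\log Z_A]$ is the easy half of the characterisation of log-optimal portfolios (Bell and Cover, 1980; Cover and Thomas, 2006, Section 16.2). What we add is that the first fact holds on the grid without exchangeability, and that the two together give the whole hierarchy. Both steps are proved below.

## 5. Conclusion

The ELBO hierarchy for PVMC reflects two chains of inclusions between sets of trajectories. Within a grid or a diagonal, every trajectory has the same expected normalised weight. It follows that discarding a fixed set of trajectories cannot raise the bound.

## A. Proof of Theorem 3.1

Both bracketings of $C\oplus C'\oplus C''$ equal $(C_1,\,C_2C_1'C_2'C_1''C_2'')$, so $\oplus$ is associative. It keeps the first matrix and multiplies the rest in order. Thus, for $0\le s\le(T-3)/2$,

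$$
b_s=(\mathbf K_0,\ \mathbf K_1\cdots\mathbf K_{2s+1}),\qquad
\hat b_{s+1}=(\mathbf K_{2s+2},\ \mathbf K_{2s+3}\cdots\mathbf K_T).
$$

By definition,

$$
W_n=\mathbf K_0^{1,n_0}\,\mathbf K_1^{n_0,n_1}\cdots\mathbf K_T^{n_{T-1},n_T}.
\tag{5}
$$

Expanding the two matrix products sums over their interior indices, which gives

$$
\omega_s^{1,j,k,l,m}=\sum_{n\in G_N:\ (n_0,\,n_{2s+1},\,n_{2s+2},\,n_T)=(j,k,l,m)}W_n .
$$

Set one of $j,k,l,m$ equal to $i$ and sum over the other three. The results are $w_0^i$, $w_{2s+1}^i$, $w_{2s+2}^i$ and $w_T^i$ respectively. These are the four cases of (1). ∎

**Remark A.1.** The proof applies to any matrices, with weights defined by (5). Prepending an identity matrix adds an index that is forced to equal $1$, so it leaves the weights at the original times unchanged. Repeating this as needed reduces every horizon to an odd one that is at least $3$. The all-ones padding used by Brady et al. multiplies each weight by $N$, a factor that cancels when the weights are normalised.

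## B. Proof of Theorem 3.2

Let $A$ be a grid or a diagonal, and let $B\subseteq A$ be non-empty. We show that $\mathcal L(B)\le\mathcal L(A)$. We may assume $\mathcal L(B)>-\infty$. Since $|A|Z_A\ge|B|Z_B$, both $\log Z_A$ and $\log Z_B$ are then integrable. In particular, $Z_A$ and $Z_B$ are almost surely positive.

Given $m,n\in A$, swap the particles $X_t^{m_t}$ and $X_t^{n_t}$ at every time $t$. The particles are independent, and those at the same time have the same law, so their joint law is unchanged. The swap turns $W_m$ into $W_n$, and it merely reorders the terms of $Z_A$. For a grid, this is because all trajectories are present. For a diagonal, it is because the same two labels are swapped at every time.

Hence $\mathbb E[W_m/Z_A]=\mathbb E[W_n/Z_A]$. These equal numbers average over $A$ to $\mathbb E[Z_A/Z_A]=1$, so

$$
\mathbb E[W_n/Z_A]=1\qquad\text{for every }n\in A.
\tag{6}
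$$

Now $\log u\le u-1$ gives

$$
\mathcal L(B)-\mathcal L(A)=\mathbb E\Big[\log\frac{Z_B}{Z_A}\Big]\le\frac1{|B|}\sum_{n\in B}\mathbb E\Big[\frac{W_n}{Z_A}\Big]-1=0.
\tag{7}
$$

Apply (7) along the two chains

$$
G_N\supseteq D_N\supseteq D_{\widetilde N}\supseteq D_1
\qquad\text{and}\qquad
G_N\supseteq G_{\widetilde N}\supseteq D_1 .
$$

It remains to check the ends of (3) and (4). At the lower end, all the $W_n$ have the same law, so linearity gives $\mathcal L^N_{\text{P-VAE}}=\mathcal L^N_{\text{VAE}}=\mathcal L(D_1)$. At the upper end,

$$
\mathcal L(G_N)-\log L=\mathbb E[\log(Z_{G_N}/L)]\le\mathbb E[Z_{G_N}]/L-1=0.\qquad∎
$$

## C. Proof of Proposition 3.1

For bounded measurable $g$, let $F_n=g(X_t^{n_t})W_n$. Write $U$ and $U'$ for the averages of $F_n$ over $G_N$ and $D_N$ respectively.

For $m,n\in G_N$, the swap in Appendix B turns $F_m$ into $F_n$ and fixes $U$. So $\operatorname{Cov}[F_n,U]$ does not depend on $n\in G_N$. Averaging it over $D_N$ and over $G_N$ gives $\operatorname{Cov}[U',U]=\operatorname{Var}[U]$. Therefore

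$$
\operatorname{Var}[U]=\operatorname{Var}[U']-\operatorname{Var}[U'-U]\le\operatorname{Var}[U']=\frac{\operatorname{Var}[F_n]}{N},
\tag{8}
$$

where the last step holds because the diagonal terms are i.i.d.

Taking $g=1$ gives the variance bound, and Chebyshev's inequality gives the rate for $\hat L^N$.

Next take $g=f-\mathbb E[f(x_t)\mid y_{0:T}]$. Cancelling the proposal densities gives $\mathbb E[F_n]=L\,\mathbb E[g(x_t)\mid y_{0:T}]=0$, so $U=\mathcal O_P(N^{-1/2})$ by (8). The left side of (2) equals $U/\hat L^N$, and $\hat L^N\to L>0$ in probability. This proves (2). ∎
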